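\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cf}{\mathsf{C}}
\newcommand{\CapP}{\mathcal{C}_{\textnormal{s-c}}}
\newcommand{\CapC}{\mathcal{C}_{\textnormal{s-c}}^{\textnormal{cm}}}
\newcommand{\RP}{\mathcal{R}_{\textnormal{s-c}}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Sum Capacity of the Gaussian Multiple-Access Channel with a
Strictly-Causal Common State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the sum capacity of the $K$-user multiple-access channel
whose output is corrupted by two independent white Gaussian sequences: a
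state of variance $Q>0$ that all the encoders learn strictly causally,
and a noise of variance $N>0$ that none of them learns. The state
information increases the sum capacity if, and only if, $(K-1)Q>N$. For
two users of power $P$ each and $Q>N$, the sum capacity is
$\frac12\log\bigl(1+4P/(\sqrt{Q}+\sqrt{N})^2\bigr)$. It is achieved by
beamforming a linear function of the past states and dirty-paper coding
against it. The same scheme achieves the largest rate of each user, and
it achieves the rest of the capacity region to within $0.21$ bit per
user. For two users and $Q>N$, the inner bound of Lapidoth and Steinberg
is strictly below the sum capacity.

We also find the entire capacity region of this channel when there are
two encoders that share a common message and only one of them has a
private message.
\end{abstract}

\section{Introduction}

A lone transmitter gains no capacity from learning the past values of an
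independent and identically distributed (IID) channel state. Lapidoth
and Steinberg discovered that the transmitters of a multiple-access
channel (MAC) can gain from it, because they can cooperate in describing
the past state to the receiver \cite{LS10}, \cite{LS13}. Their inner
bound was extended to many transmitters in \cite{LSY}, and it was
improved in \cite{LSnote} by letting each transmitter also describe the
state jointly with its own past input.

The effect is most striking on the two-user Gaussian MAC whose state is
the \emph{entire} noise. There, strictly-causal side information (SI) is
as good as full cooperation between the encoders \cite{LS13}. That
result depends on the state being computable from the inputs and the
output, so that describing it costs nothing in the end. If the receiver
has any noise of its own, then the description has a price, and the
inner and outer bounds of \cite{LS13} need not meet. To the best of our
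knowledge, neither the sum capacity of this noisy channel nor the
condition under which the SI increases it was known.

This paper finds both, for any number of users and any powers. Let the
state and the receiver noise have variances $Q,N>0$. Suppose the sum of
the inputs has power $\gamma$, of which $p$ cannot be predicted from the
past states. We show that the best sum rate corresponds to a
signal-to-noise ratio $\Lambda$ given by
\begin{equation}\label{eq:Lambda}
  \frac{1}{\Lambda(p,\gamma)}=\frac{N}{p}+\frac{Q}{\gamma}.
\end{equation}
Thus the state is opposed by all the received power, beamforming gain
included, and the noise is opposed only by the unpredictable part. For
two users, whenever the SI increases the sum capacity, the bound of
\cite{LSnote} fails to reach it with any auxiliary random variables.

We then turn to the scenario of Zaidi and Shamai \cite{ZS}, in which two
encoders send a common message and one of them also sends a private
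message. They derived inner and outer bounds that agree when the state
is computable from the inputs and the output. We obtain the capacity
region of the noisy Gaussian channel, where it is not.

Our scheme combines known ingredients. Linear processing of past states
appears in the variation on the Schalkwijk-Kailath scheme in
\cite{LS13}. Dirty-paper coding is due to Costa \cite{Costa}; see
\cite{KSS} for the MAC and \cite{ZSE} for its use against intersymbol
interference. Our converse follows the route of El Gamal, Gohari, and
Nair \cite{EGN}. Their upper bounds for relay channels use the same
auxiliary random variable, with the relay's observation in place of the
state, and they evaluate them for Gaussian channels by the rotation
argument of Geng and Nair \cite{GN}. Their examples include a relay
whose observation is IID. A related outer bound appears in
\cite[Theorem~1]{ZS}. What is new here is the closed
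form~\eqref{eq:Lambda} and a scheme that attains it.

With two or more private messages we do not determine the entire
capacity region. We find the largest total rate of every set of users
exactly, and the remainder of the boundary to within $0.21$ bit per
user.

The two scenarios are defined next. Logarithms are natural, and
$\Cf(x)=\frac12\log(1+x)$. We set $\Lambda(p,\gamma)=0$ if $p\gamma=0$,
so $\Lambda$ is continuous on $[0,\infty)^2$ and nondecreasing in each
argument.

\subsection{The Private-Messages Scenario}

There are $K\ge2$ transmitters, of powers $P_1,\ldots,P_K>0$. The
time-$i$ output is
\begin{equation}\label{eq:channel}
  Y_i=\sum_{k=1}^K X_{k,i}+W_i+Z_i ,
\end{equation}
where the states $\{W_i\}$ are IID $\set{N}(0,Q)$, the noise samples
$\{Z_i\}$ are IID $\set{N}(0,N)$, and $Q,N>0$. The two sequences and the
$K$ messages are mutually independent. We write $W^i$ for
$(W_1,\ldots,W_i)$ and $Y_i^j$ for $(Y_i,\ldots,Y_j)$.

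\begin{definition}\label{def:code}
In a code of blocklength $n$ and rates $\vect{R}=(R_1,\ldots,R_K)$, the
message $M_k$ is uniform over $\lceil e^{nR_k}\rceil$ values, and
Transmitter~$k$ sends $X_{k,i}=f_{k,i}(M_k,W^{i-1})$ subject to
\[
  \frac1n\sum_{i=1}^n\E\bigl[X_{k,i}^2\bigr]\le P_k .
\]
The receiver guesses all the messages from $Y^n$ alone. The rates are
achievable if the probability of a wrong guess can be made to vanish as
$n\to\infty$.
\end{definition}

The closure of the set of achievable rates is the capacity region
$\CapP$. For $\set{S}\subseteq\{1,\ldots,K\}$ we write
$R_{\set{S}}=\sum_{k\in\set{S}}R_k$, and we write $R_\Sigma$ for the sum
over all $k$. The same notation applies to other $K$-tuples. The sum
capacity $C_\Sigma$ is the maximum of $R_\Sigma$ over $\CapP$. Without
SI it would be $\Cf\bigl(P_\Sigma/(Q+N)\bigr)$.

\subsection{The Common-Message Scenario}

Here $K=2$, and the channel and the power constraints are unchanged. The
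independent messages are now $M_0$ and $M_1$, of rates $R_0$ and $R_1$,
and
\[
  X_{1,i}=f_{1,i}(M_0,M_1,W^{i-1}),\qquad X_{2,i}=f_{2,i}(M_0,W^{i-1}).
\]
Achievability is as in Definition~\ref{def:code}, and the capacity
region is denoted $\CapC$.

\section{The Private-Messages Scenario}

For two users, the inner bound of \cite[Theorem~2]{LSnote} is based on
joint distributions of the form
\begin{equation}\label{eq:LSlaw}
  P_W P_U P_{X_1|U}P_{X_2|U}P_{V|W}P_{V_1|W,X_1}P_{V_2|W,X_2}
  P_{Y|W,X_1,X_2},
\end{equation}
where $V$ is the common description of the state and $V_1,V_2$ are the
private descriptions. Eliminating the description rates shows that every
rate pair in this bound satisfies
\begin{subequations}\label{eq:LS}
\begin{align}
 R_1+R_2&\le I(X_1,X_2;Y,V_1,V_2,V|U)-I(X_1,X_2,W;V_1,V_2|V,Y),\\
 R_1+R_2&\le I(X_1,X_2;Y,V_1,V_2,V)-I(X_1,X_2,W;V_1,V_2,V|Y),
\end{align}
\end{subequations}
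with the subtracted terms finite. The bound is stated in \cite{LSnote}
for finite alphabets. For the channel~\eqref{eq:channel}, let
$R_{\textnormal{LS}}$ be the supremum of the sum rates allowed by
\eqref{eq:LSlaw} and~\eqref{eq:LS}. We permit arbitrary auxiliary random
variables and time-sharing, and we impose the power constraints only on
average.

In our scheme the receiver never decodes a description of the state.
Transmitter~$k$ spends power $p_k$ on its message. With the rest it
joins the other transmitters in sending a linear function of the past
states. This signal lets the receiver use later outputs to cancel part
of the present state. It also interferes with the later messages, but
the transmitters know it in advance and can precode against it. The net
effect is an ordinary Gaussian MAC in which the variance of the state is
reduced.

Let $\set{P}=[0,P_1]\times\cdots\times[0,P_K]$. For $\vect{p}\in\set{P}$
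define the received power
\begin{equation}\label{eq:Gamma}
 \Gamma(\vect{p})=p_\Sigma+\Bigl(\sum_k\sqrt{P_k-p_k}\Bigr)^2
 =P_\Sigma+2\sum_{j<k}\sqrt{(P_j-p_j)(P_k-p_k)} ,
\end{equation}
which is nonincreasing in each $p_k$. Let $\RP$ comprise the nonnegative
tuples $\vect{R}$ that satisfy, for some $\vect{p}\in\set{P}$,
\begin{equation}\label{eq:inner}
 R_{\set{S}}\le\Cf\Bigl(\frac{p_{\set{S}}}{N+Q\,p_\Sigma/\Gamma(\vect{p})}\Bigr),
 \qquad \set{S}\subseteq\{1,\ldots,K\}.
\end{equation}

\begin{theorem}\label{thm:main}
For all $K\ge2$ and all positive $P_1,\ldots,P_K,Q,N$:
\begin{enumerate}
\item $\RP\subseteq\CapP$.
\item For every nonempty set of users $\set{S}$,
\begin{equation}\label{eq:exact}
 \max_{\vect{R}\in\CapP}R_{\set{S}}
 =\max_{\vect{p}\in\set{P}}\Cf\bigl(\Lambda(p_{\set{S}},\Gamma(\vect{p}))\bigr).
\end{equation}
In particular,
\begin{equation}\label{eq:sumcap}
 C_\Sigma=\max_{\vect{p}\in\set{P}}\ \frac12\log\Biggl(1+
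 \biggl(\frac{N}{p_\Sigma}+\frac{Q}{\Gamma(\vect{p})}\biggr)^{-1}\Biggr).
\end{equation}
\item If $\vect{R}\in\CapP$, then the tuple with components
$\max\{R_k-\frac12\log\frac43,\,0\}$ is in $\RP$.
\end{enumerate}
\end{theorem}

The gap $\frac12\log\frac43$ is less than $0.21$ bit. Before proving the
theorem we note some consequences.

\begin{corollary}\label{cor:threshold}
The sum capacity exceeds $\Cf\bigl(P_\Sigma/(Q+N)\bigr)$ if, and only
if, $(K-1)Q>N$. If this condition holds and all the powers equal $P$,
then
\begin{equation}\label{eq:symmetric}
 C_\Sigma=\Cf\Biggl(\frac{K^2P}{\bigl(\sqrt{Q}+\sqrt{(K-1)N}\bigr)^2}\Biggr).
\end{equation}
\end{corollary}

\begin{IEEEproof}
By the Cauchy-Schwarz inequality,
$\Gamma(\vect{p})\le KP_\Sigma-(K-1)p_\Sigma$, with equality when
$P_k-p_k$ does not depend on $k$. The function
\[
 u(p)=\frac Np+\frac{Q}{KP_\Sigma-(K-1)p},\qquad 0<p\le P_\Sigma,
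\]
is convex. At $p=P_\Sigma$ its value is $(Q+N)/P_\Sigma$ and its
derivative is $((K-1)Q-N)/P_\Sigma^2$. If $(K-1)Q\le N$, it is therefore
minimized at $P_\Sigma$, and the SI does not help. Otherwise, taking
$p_k=P_k-\epsilon$ for a small $\epsilon>0$ gives a strict gain. In that
case $u$ is minimized where $KP_\Sigma-(K-1)p=p\sqrt{(K-1)Q/N}$, and its
minimum is $(\sqrt Q+\sqrt{(K-1)N})^2/(KP_\Sigma)$. With equal powers
this is attained by $p_k=p/K$.
\end{IEEEproof}

\begin{remark}
As $N\downarrow0$, \eqref{eq:symmetric} tends to the full-cooperation
capacity, in agreement with \cite{LS13}. As $K\to\infty$ with $KP$
fixed, it tends to $\Cf(KP/N)$, the sum capacity of the channel without
the state.
\end{remark}

\begin{example}
Let $K=2$, $P_1=P_2=4$, $Q=9$, and $N=1$. The maximum in
\eqref{eq:sumcap} is attained at $p_1=p_2=2$, where $\Gamma=12$ and
$\Lambda=1$. The sum capacity is thus exactly $1/2$ bit. It is about
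$0.424$ bit without SI and about $0.689$ bit with full cooperation.
\end{example}

\begin{proposition}\label{prop:LS}
If $K=2$ and $Q>N$, then $R_{\textnormal{LS}}<C_\Sigma$.
\end{proposition}

The rest of this section proves Theorem~\ref{thm:main} and then
Proposition~\ref{prop:LS}.

\medskip\noindent
\textbf{The coding scheme:} We use the following form of
Gel'fand-Pinsker coding, due to Li and Anantharam. It follows from the
law of large numbers and the proof of \cite[Theorem~2]{LA}, which bounds
the probability of misdecoding the message \emph{or} the auxiliary
codeword.

\begin{lemma}[\cite{LA}]\label{lem:GP}
Let $(D,A,O)$ be random vectors with $I(A;D)$ and $I(A;O)$ finite, and
let $0\le R<I(A;O)-I(A;D)$. For each $n$ there are a random codebook, an
encoder, and a decoder with the following properties. Let the uniform
rate-$R$ message $M$, the sequence $\vect{D}\sim P_D^n$, and the
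codebook be independent. The encoder maps them to a sequence $\vect{A}$
whose conditional law given $(M,\vect{D})$ is exactly $P_{A|D}^n$. If
the conditional law of $\vect{O}$ given all of these is $P_{O|A,D}^n$,
then the decoder recovers $(M,\vect{A})$ from $\vect{O}$ and the
codebook with probability tending to one.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, Part 1]
Fix $\vect{p}\in\set{P}$ with $p=p_\Sigma>0$, and fix $\gamma$ with
$p\le\gamma\le\Gamma(\vect{p})$. We show that $\CapP$ contains all the
rates satisfying
\begin{equation}\label{eq:innergamma}
 R_{\set{S}}\le\Cf\Bigl(\frac{p_{\set{S}}}{N+Qp/\gamma}\Bigr),
 \qquad\set{S}\subseteq\{1,\ldots,K\}.
\end{equation}
Part~1 is the case $\gamma=\Gamma(\vect{p})$. Smaller values of $\gamma$
will be needed in Section~\ref{sec:common}.

We use $B+L$ blocks of length $n$, of which the first $B$ carry
messages. We first specify a joint Gaussian law for one symbol from each
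block, with $b$ denoting the block. Define $\theta\in[0,1)$ and the
weights $c_k$ by
\begin{equation}\label{eq:theta}
 \frac{\theta^2}{1-\theta^2}=\frac{Q(\gamma-p)}{\gamma^2},\qquad
 c_k=\frac{\sqrt{P_k-p_k}}{\sum_j\sqrt{P_j-p_j}} .
\end{equation}
(If the last denominator is zero, then $\theta=0$, and we take
$c_k=1/K$.) Let $\sigma_k^2=(1-\theta^2)p_k$. Let the variables
$G_{k,b}\sim\set{N}(0,\sigma_k^2)$ be independent of each other and of
all the states and noise samples, and set
\begin{equation}\label{eq:inputs}
 X_{k,b}=\sum_{j=0}^{b-1}\theta^jG_{k,b-j}+c_kF_b,\qquad
 F_1=0,\quad F_{b+1}=\theta\Bigl(F_b-\frac{\gamma}{Q}W_b\Bigr).
\end{equation}
By \eqref{eq:theta}, $\Var(F_b)\le\gamma-p$. Consequently,
\begin{equation}\label{eq:power}
 \E[X_{k,b}^2]\le p_k+c_k^2(\gamma-p)\le P_k .
\end{equation}
The sums $X_b=\sum_kX_{k,b}$ and $G_b=\sum_kG_{k,b}$ satisfy
$\E[X_b^2]\le\gamma$ and
\begin{equation}\label{eq:recursion}
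 X_{b+j}=\theta^jX_b+\sum_{i=1}^{j}\theta^{j-i}
 \Bigl(G_{b+i}-\frac{\theta\gamma}{Q}W_{b+i-1}\Bigr).
\end{equation}

For $b\le B$ the receiver looks $L$ blocks ahead and forms
\[
 \hat Y_b=\frac{\sum_{j=0}^L\theta^jY_{b+j}}{\sum_{j=0}^L\theta^{2j}}
 =X_b+\tilde Z_b .
\]
By \eqref{eq:recursion}, $\tilde Z_b$ is a linear combination of
$G_{b+i}$ for $i\ge1$ and of $W_{b+i},Z_{b+i}$ for $i\ge0$. Its variance
$N_L>0$ does not depend on $b$. The three coefficients are bounded by a
constant times $\theta^i$, uniformly in $L$, and as $L\to\infty$ they
tend respectively to
\[
 \theta^i,\qquad
 \theta^i\Bigl(1-\theta^2-\frac{\theta^2\gamma}{Q}\Bigr)
 =\theta^i(1-\theta^2)\frac p\gamma,\qquad
 \theta^i(1-\theta^2).
\]
Hence, by \eqref{eq:theta},
\begin{equation}\label{eq:NL}
 \lim_{L\to\infty}N_L
 =(1-\theta^2)\Bigl(\frac{\theta^2p}{1-\theta^2}+\frac{Qp^2}{\gamma^2}+N\Bigr)
 =(1-\theta^2)\Bigl(N+\frac{Qp}{\gamma}\Bigr).
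\end{equation}

It remains to remove the interference $X_b-G_b$. No transmitter knows
all of it, because it involves the past signals of the others. We split
it into a part that the receiver has already decoded and a part that
depends only on the past states. Let
$\alpha_k=\sigma_k^2/(N_L+\sum_j\sigma_j^2)$, and define recursively
\begin{equation}\label{eq:DA}
 D_b=F_b-\alpha_\Sigma\sum_{j=1}^{b-1}\theta^jD_{b-j},\qquad
 A_{k,b}=G_{k,b}+\alpha_kD_b .
\end{equation}
Then $D_b$ is a function of $W_1,\ldots,W_{b-1}$, and
\begin{equation}\label{eq:dirty}
 \tilde Y_b:=\hat Y_b-\sum_{j=1}^{b-1}\theta^j\sum_kA_{k,b-j}
 =\sum_kG_{k,b}+D_b+\tilde Z_b .
\end{equation}
The $K+2$ terms on the right are independent. So \eqref{eq:dirty} is a
Gaussian MAC whose interference $D_b$ is known to every transmitter
before Block~$b$ begins.

Users with $p_k=0$ have $A_{k,b}=0$ and send no message. For the others,
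put $O_{k,b}=(\tilde Y_b,A_{1,b},\ldots,A_{k-1,b})$. The variables
\[
 E_k=A_{k,b}-\alpha_k\tilde Y_b=G_{k,b}-\alpha_k(G_b+\tilde Z_b)
\]
are uncorrelated with, and hence jointly independent of, the pair
$(G_b+\tilde Z_b,D_b)$. Therefore
\[
 h(A_{k,b}|O_{k,b})=h(E_k|E_1,\ldots,E_{k-1})
 =h(G_{k,b}|G_b+\tilde Z_b,G_{1,b},\ldots,G_{k-1,b}).
\]
Since also $h(A_{k,b}|D_b)=h(G_{k,b})$,
\begin{equation}\label{eq:corner}
 I(A_{k,b};O_{k,b})-I(A_{k,b};D_b)
 =\Cf\Bigl(\frac{\sigma_k^2}{N_L+\sum_{j>k}\sigma_j^2}\Bigr).
\end{equation}

We can now construct the code. For each such $k$ and each $b\le B$, draw
an independent codebook as in Lemma~\ref{lem:GP} for the triple
$(D_b,A_{k,b},O_{k,b})$, at a rate below \eqref{eq:corner}. Before
Block~$b$, Transmitter~$k$ computes the $n$-sequences $\vect{F}_b$ and
$\vect{D}_b$ from the earlier states. It encodes its $b$-th message into
$\vect{A}_{k,b}$, sets
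$\vect{G}_{k,b}=\vect{A}_{k,b}-\alpha_k\vect{D}_b$, and transmits
according to \eqref{eq:inputs}. In the last $L$ blocks,
$\vect{G}_{k,b}$ is an IID $\set{N}(0,\sigma_k^2)$ sequence drawn along
with the codebooks. By the first property in Lemma~\ref{lem:GP}, the $n$
coordinates of all these sequences are IID with the Gaussian law
specified above.

The message and codebook indexed by $(k,b)$ are independent of the other
messages and codebooks, of the states, and of the noise. They affect
$\vect{O}_{k,b}$ only through $\vect{A}_{k,b}$, which is a function of
them and of $\vect{D}_b$. The lemma's hypothesis on $\vect{O}$ thus
holds. The receiver decodes in increasing order of $b$ and, within a
block, in increasing order of $k$. As long as it has made no error, it
can compute the next $\vect{O}_{k,b}$. By the union bound, the
probability of error tends to zero as $n\to\infty$.

To meet the power constraints, run the scheme with the $P_k$, the $p_k$,
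and $\gamma$ all multiplied by $1-\epsilon$, and let a transmitter fall
silent if it is about to exceed its total energy $n(B+L)P_k$. By
\eqref{eq:power} and the law of large numbers, this happens with
vanishing probability. We may then fix a good realization of the
codebooks. Finally let $B\to\infty$, then $L\to\infty$, and then
$\epsilon\downarrow0$. By \eqref{eq:NL}, the rates \eqref{eq:corner}
tend to a successive-decoding corner of the Gaussian MAC
region~\eqref{eq:innergamma}. Reordering the users and time-sharing
yields that entire region.
\end{IEEEproof}

\medskip\noindent
\textbf{An entropy inequality:} In the next three lemmas, $W$ need not
be Gaussian and may depend on $X$. Given any law of a real pair $(X,W)$
with finite second moments, let $Z\sim\set{N}(0,N)$ be independent of
the pair, let $Y=X+W+Z$, and define
\begin{equation}\label{eq:rhobeta}
 \rho=h(Y)-h(Z)-I(W;X,Y),\qquad \beta=I(Z;X,Y).
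\end{equation}
Both are unchanged when constants are added to $X$ and $W$. If
$\beta<\infty$, then $h(W|X,Y)=h(Z|X,Y)$ is finite, so $h(W)$ is
finite, and
\begin{equation}\label{eq:rhobeta2}
 \beta=h(Z)-h(W|X,Y),\qquad \rho+\beta=h(Y)-h(W),\qquad
 \rho=I(X;Y)-I(X;W).
\end{equation}
The first lemma is a version of the sum identity of Csisz\'ar and
K\"orner \cite{CK}, used as in \cite{EGN}.

\begin{lemma}\label{lem:chain}
Let $X^n$ and $W^n$ have finite second moments, with each $X_i$ a
function of $(J,W^{i-1})$ for some random variable $J$. Let $Z^n$ be IID
$\set{N}(0,N)$ and independent of $(J,W^n)$, let $Y_i=X_i+W_i+Z_i$, and
assume that $h(W^n|J,Y^n)$ is finite. Put $T_i=(W^{i-1},Y_{i+1}^n)$. Let
$\rho_i$ and $\beta_i$ be the quantities \eqref{eq:rhobeta} for the
conditional law of $(X_i,W_i)$ given $T_i$, averaged over $T_i$. Then
\begin{equation}\label{eq:chain}
 \sum_{i=1}^n\beta_i\le h(Z^n)-h(W^n|J,Y^n),\qquad
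 \sum_{i=1}^n(\rho_i+\beta_i)=h(Y^n)-h(W^n).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Note that $Z_i$ is independent of $(X_i,W_i,T_i)$. Since $(X_i,Y_i,T_i)$
is a function of $(J,Y^n,W^{i-1})$,
\[
 h(W^n|J,Y^n)=\sum_ih(W_i|J,Y^n,W^{i-1})\le\sum_ih(W_i|X_i,Y_i,T_i)
 =h(Z^n)-\sum_i\beta_i .
\]
The second claim follows by summing over $i$ the identity
\[
 \rho_i+\beta_i=h(Y_i|T_i)-h(W_i|T_i)=h(W^{i-1},Y_i^n)-h(W^i,Y_{i+1}^n).
\]
These entropies are finite, because the second moments and $h(W^n)$ are
finite and $h(W^i,Y_{i+1}^n)\ge h(W^i)+h(Z_{i+1}^n)$.
\end{IEEEproof}

For $0\le g<1$, $\rho\in\mathbb{R}$, and $\beta>0$, define
\begin{equation}\label{eq:Psi}
 \Psi_g(\rho,\beta)=N\Biggl(e^{2\rho}-1+
 \frac{(e^{2\rho}-1+g)^2}{e^{2\rho}(e^{2\beta}-1)}\Biggr).
\end{equation}

\begin{lemma}\label{lem:gauss}
The function $\Psi_g$ is convex, and its Hessian is positive definite
where $\rho>0$. If $(X,W)$ is centered and jointly Gaussian with
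$\beta<\infty$, then $\beta>0$ and
\begin{equation}\label{eq:gaussineq}
 \Psi_g(\rho,\beta)\le\E\bigl[(X+gW)^2\bigr].
\end{equation}
The inequality is strict if $X$ and $W$ are independent and $\Var(X)>0$.
\end{lemma}

\begin{IEEEproof}
Put $\kappa=1-g$ and $z=2\rho+\beta-\log\kappa$. Expanding
\eqref{eq:Psi} gives
\begin{equation}\label{eq:Psi2}
 \frac{\Psi_g}{N}+1
 =\frac{e^{2\rho+2\beta}-2\kappa+\kappa^2e^{-2\rho}}{e^{2\beta}-1}
 =\kappa\,\frac{\cosh z-\cosh\beta}{\sinh\beta}+\kappa .
\end{equation}
Regard the last fraction as a function of $(z,\beta)$. Its second
derivative in $z$ is positive, and the determinant of its Hessian is
$(\cosh z-\cosh\beta)^2/\sinh^4\beta$. This proves the first assertion,
since $\rho>0$ implies $z>\beta$.

For a Gaussian pair write $W=mX+W'$, where $W'$ is independent of $X$
and has variance $\sigma^2$. Then $e^{2\beta}=1+N/\sigma^2$, so
$\sigma^2>0$ and $\beta>0$. With $x=\Var(X)$, the variances of $W$ and
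$Y$ are
\[
 v=m^2x+\sigma^2,\qquad y=(1+m)^2x+\sigma^2+N,
\]
and $r:=y/v=e^{2\rho+2\beta}$. By \eqref{eq:Psi2},
\begin{align*}
 \Psi_g+N&=\sigma^2r-2\kappa\sigma^2+\kappa^2(\sigma^2+N)/r\\
 &=y+\kappa^2v-2\kappa\sigma^2-x\bigl(m^2r+\kappa^2(1+m)^2/r\bigr).
\end{align*}
On the other hand,
\[
 \E[(X+gW)^2]+N=\E[(Y-\kappa W)^2]
 =y+\kappa^2v-2\kappa\sigma^2-2\kappa m(1+m)x .
\]
The second expression exceeds the first by $x\,(mr-\kappa(1+m))^2/r$.
This is nonnegative, and it is positive if $m=0$ and $x>0$.
\end{IEEEproof}

\begin{lemma}\label{lem:extremal}
Fix $g\in[0,1)$ and $\rho_0,\beta_0>0$. Let
$\ell(\rho,\beta)=\mu_0+\mu_1\rho-\mu_2\beta$ be the tangent plane to
$\Psi_g$ at $(\rho_0,\beta_0)$. Then $\mu_1,\mu_2>0$, and every law with
finite second moments and $\beta<\infty$ satisfies
\begin{equation}\label{eq:extremal}
 \ell(\rho,\beta)\le\E\bigl[(X+gW)^2\bigr].
\end{equation}
If $g>0$, then there is also some $\eta>0$ such that every such law
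under which $X$ and $W$ are independent satisfies
\begin{equation}\label{eq:extremal2}
 \ell(\rho,\beta)+\eta\le\Var(X)+g^2\Var(W).
\end{equation}
\end{lemma}

\begin{IEEEproof}
The signs of $\mu_1$ and $\mu_2$ follow by writing the last term of
\eqref{eq:Psi} as $(e^\rho-\kappa e^{-\rho})^2/(e^{2\beta}-1)$. Fix
$\epsilon>0$, and let
\[
 q(x,w)=(x+gw)^2+\epsilon(x^2+w^2),\qquad
 \Phi=\ell(\rho,\beta)-\E[q(X,W)],
\]
with $\Phi=-\infty$ if $\beta=\infty$. We show by the rotation argument
of \cite{GN} that a centered Gaussian law maximizes $\Phi$.

We first show that a maximizer exists. Since
$\rho\le\Cf(\E[(X+W)^2]/N)$ and $\beta\ge0$, the functional $\Phi$ is
bounded above, and the second moments are bounded on each of its
superlevel sets. These sets are therefore tight. Along a weakly
convergent sequence with bounded second moments, $\E[q]$ and the two
mutual informations in \eqref{eq:rhobeta} are lower semicontinuous. The
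entropy $h(Y)$ is upper semicontinuous: it equals $\log2+\E|Y|$ minus
the relative entropy of the law of $Y$ with respect to the density
$e^{-|y|}/2$, and $\E|Y|$ converges. So $\Phi$ attains its maximum
$\Phi^*$ on a nonempty weakly compact set of laws. These laws are all
centered, because $q$ is positive definite. Choose one for which
$v=\E[W^2]$ is smallest.

Take two independent copies $(X,W,Z)$ and $(X',W',Z')$ under this law,
and set
\[
 (X_1,W_1,Z_1)=\frac{(X,W,Z)+(X',W',Z')}{\sqrt2},\qquad
 (X_2,W_2,Z_2)=\frac{(X,W,Z)-(X',W',Z')}{\sqrt2}.
\]
Lemma~\ref{lem:chain} applies with $n=2$ and $J=(X_1,X_2)$, so that
$T_1=Y_2$ and $T_2=W_1$. Rotations preserve differential entropy, so
\eqref{eq:chain} and \eqref{eq:rhobeta2} yield
$\beta_1+\beta_2\le2\beta$ and $\rho_1+\rho_2\ge2\rho$. Moreover,
$\E[q(X_1,W_1)+q(X_2,W_2)]=2\E[q(X,W)]$. Thus
\begin{equation}\label{eq:doubling}
 2\Phi^*\le\E\bigl[\Phi(P_{X_1,W_1|Y_2})\bigr]
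 +\E\bigl[\Phi(P_{X_2,W_2|W_1})\bigr].
\end{equation}
It follows that $P_{X_2,W_2|W_1}$ is almost surely a maximizer, and
hence that $\E[W_2^2|W_1]\ge v$. Since $\E[W_2^2]=v$, we conclude that
\begin{equation}\label{eq:lukacs}
 \E[W_2^2|W_1]=v\quad\text{almost surely.}
\end{equation}

This forces $W$ to be Gaussian, by an argument of Lukacs \cite{Lukacs}.
If $\varphi$ is the characteristic function of $W$, then
\eqref{eq:lukacs} gives $\E[(W-W')^2e^{it(W+W')}]=2v\varphi(t)^2$, that
is, $\varphi\varphi''-(\varphi')^2=-v\varphi^2$. So
$\varphi(t)=e^{-vt^2/2}$ on the largest interval around zero on which
$\varphi$ does not vanish. By continuity, that interval is the whole
line.

Now replace the law of $(X,W)$ by the centered Gaussian law of the same
covariance. This preserves $h(W)$ and $\E[q]$, and it decreases neither
$h(Y)$ nor $h(W|X,Y)$. By \eqref{eq:rhobeta2},
\[
 \ell(\rho,\beta)=\mu_0+\mu_1\bigl(h(Y)-h(W)\bigr)
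 +(\mu_1+\mu_2)\bigl(h(W|X,Y)-h(Z)\bigr),
\]
so the Gaussian law is also a maximizer. For it, Lemma~\ref{lem:gauss}
gives $\ell\le\Psi_g\le\E[q]$. Hence $\Phi^*\le0$, and
\eqref{eq:extremal} follows by letting $\epsilon\downarrow0$.

To prove \eqref{eq:extremal2}, take $\epsilon=0$, so that $\Phi\le0$ for
all laws by \eqref{eq:extremal}. Suppose, for contradiction, that the
supremum of $\Phi$ over centered product laws is zero. For such laws
$\E[q]=\E[X^2]+g^2\E[W^2]$. As $g>0$, the compactness argument above
yields a centered product law with $\Phi=0$ whose $\E[W^2]$ is smallest
among all such laws. For it, \eqref{eq:doubling} holds with $\Phi^*=0$.
The law $P_{X_2,W_2|W_1}$ is again a centered product law, because $X_2$
is independent of $(W_1,W_2)$ and because exchanging $W$ and $W'$
preserves $W_1$ and negates $W_2$. So \eqref{eq:lukacs} holds again, and
as before we obtain a centered Gaussian product law with $\Phi=0$. For
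this law both inequalities in $\ell\le\Psi_g\le\E[q]$ are equalities. By
Lemma~\ref{lem:gauss}, the first forces $\rho=\rho_0>0$. The second
forces $X=0$ and thus $\rho=0$, a contradiction.
\end{IEEEproof}

We shall use Lemma~\ref{lem:extremal} with
\begin{equation}\label{eq:choice}
 g=\frac p\gamma,\qquad\rho_0=\Cf(\lambda),\qquad
 \beta_0=\frac12\log\frac{\gamma+Q+N}{Q}-\rho_0 ,
\end{equation}
where $0\le p<\gamma$ and $0<\lambda\le\gamma/(Q+N)$. In this case
$e^{2\rho_0}(e^{2\beta_0}-1)=(\gamma+N-\lambda Q)/Q>0$, and expanding
\eqref{eq:Psi} gives
\begin{equation}\label{eq:factor}
 p+g^2Q-\Psi_g(\rho_0,\beta_0)
 =\frac{(\gamma+N+gQ)(N+gQ)}{\gamma+N-\lambda Q}\,
 \bigl(\Lambda(p,\gamma)-\lambda\bigr).
\end{equation}

\medskip\noindent
\textbf{The converse:} We return to IID Gaussian states. The next lemma
supplies the converse for both scenarios.

\begin{lemma}\label{lem:converse}
Let the pair $(M,M')$ take finitely many values and be independent of
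$(W^n,Z^n)$. Let each $X_i$ be a square-integrable function of
$(M,M',W^{i-1})$, and let $Y_i=X_i+W_i+Z_i$. If
\[
 \frac1n\sum_{i=1}^n\E\bigl[\Var(X_i|M',W^{i-1})\bigr]\le p
 \quad\text{and}\quad
 h(Y^n|M')\le\frac n2\log\bigl(2\pi e(\gamma+Q+N)\bigr),
\]
then $\gamma\ge0$ and
\[
 \frac1nI(M;Y^n|M')\le\Cf\bigl(\Lambda(\min\{p,\gamma\},\gamma)\bigr).
\]
\end{lemma}

\begin{IEEEproof}
Define $\lambda\ge0$ by $I(M;Y^n|M')=n\Cf(\lambda)$. Since
\[
 h(Y^n|M,M')\ge\sum_ih(Y_i|M,M',W^{i-1},Y^{i-1})
 =\frac n2\log\bigl(2\pi e(Q+N)\bigr),
\]
we have $\gamma\ge0$ and $\lambda\le\gamma/(Q+N)=\Lambda(\gamma,\gamma)$.
It remains to treat the case where $p<\gamma$ and $\lambda>0$. We make
the choice \eqref{eq:choice}.

Apply Lemma~\ref{lem:chain} with $J=M$, conditionally on each value of
$M'$. Let $\bar\rho$ and $\bar\beta$ be the averages of $\rho_i$ and
$\beta_i$ over $i$ and $M'$. Because
\[
 h(W^n|M,M',Y^n)=h(W^n)+h(Z^n)-h(Y^n|M,M'),
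\]
which is finite, \eqref{eq:chain} reads
\[
 n\bar\beta\le h(Y^n|M')-h(W^n)-n\rho_0,\qquad
 n(\bar\rho+\bar\beta)=h(Y^n|M')-h(W^n).
\]
Hence
\begin{equation}\label{eq:twobounds}
 \bar\rho\ge\rho_0,\qquad\bar\beta\le\beta_0 .
\end{equation}
The variable $\tilde X_i=X_i-\E[X_i|M',W^{i-1}]$ differs from $X_i$ by a
function of $(M',T_i)$. It is independent of $W_i$, because the SI is
strictly causal. Applying \eqref{eq:extremal} to the conditional law of
$(\tilde X_i,W_i)$ given $(M',T_i)$ and averaging, we obtain
\begin{equation}\label{eq:final}
 \Psi_g(\rho_0,\beta_0)=\ell(\rho_0,\beta_0)\le\ell(\bar\rho,\bar\beta)
 \le\frac1n\sum_i\E\bigl[(\tilde X_i+gW_i)^2\bigr]\le p+g^2Q .
\end{equation}
By \eqref{eq:factor}, this says that $\lambda\le\Lambda(p,\gamma)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, Part 2]
Given a code, let $X_i=\sum_kX_{k,i}$ and
\[
 p_k=\frac1n\sum_i\E\bigl[\Var(X_{k,i}|W^{i-1})\bigr].
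\]
The inputs are conditionally independent given $W^{i-1}$, and the
conditional means $\E[X_{k,i}|W^{i-1}]$ have average power at most
$P_k-p_k$. By Minkowski's inequality,
$\frac1n\sum_i\E[X_i^2]\le\Gamma(\vect{p})$. Since $X_i$, $W_i$, and
$Z_i$ are independent,
\begin{equation}\label{eq:hY}
 h(Y^n)\le\frac n2\log\bigl(2\pi e(\Gamma(\vect{p})+Q+N)\bigr).
\end{equation}
Let $M$ comprise the messages of the users in $\set{S}$, and let $M'$
comprise the others. The first hypothesis of Lemma~\ref{lem:converse}
holds with $p=p_{\set{S}}$. If the probability of error vanishes, then
Fano's inequality gives
\[
 I(M;Y^n|M')\ge nR_{\set{S}}-o(n),\qquad
 h(Y^n|M')\le h(Y^n)-nR_{\set{S}^c}+o(n).
\]
Apply the lemma, and pass to a subsequence along which $\vect{p}$
converges. We find that for every achievable $\vect{R}$ there is some
$\vect{p}\in\set{P}$ such that, for all nonempty $\set{S}$,
\begin{equation}\label{eq:outer}
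 R_{\set{S}}\le\Cf\bigl(\Lambda(p_{\set{S}},\gamma_{\set{S}})\bigr),
 \qquad
 \gamma_{\set{S}}:=(\Gamma(\vect{p})+Q+N)e^{-2R_{\set{S}^c}}-Q-N\ge0 .
\end{equation}
By the compactness of $\set{P}$, this extends to all
$\vect{R}\in\CapP$. Since $\gamma_{\set{S}}\le\Gamma(\vect{p})$, the
left-hand side of \eqref{eq:exact} is at most the right-hand side.

For the reverse inequality, recall that $\Gamma$ is nonincreasing. The
right-hand side of \eqref{eq:exact} is thus attained with $p_k=0$ for
$k\notin\set{S}$. For such $\vect{p}$ we have $p_\Sigma=p_{\set{S}}$,
and the region \eqref{eq:inner} contains a point with
$R_{\set{S}}=\Cf(\Lambda(p_{\set{S}},\Gamma(\vect{p})))$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, Part 3]
Let $\vect{R}$ and $\vect{p}$ satisfy \eqref{eq:outer}, and let
$\tilde{\vect{R}}$ be the reduced tuple. Write
$\lambda(\set{S})=e^{2R_{\set{S}}}-1$ and
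$\tilde\lambda(\set{S})=e^{2\tilde R_{\set{S}}}-1$, omitting the argument
for the set of all users. Put $t=Q\lambda/\Gamma(\vect{p})$, which is at
most $1$ by \eqref{eq:outer}, and put $s=1-3t/4$.

Suppose that $\tilde\lambda(\set{S})>0$, and abbreviate
$a=\lambda(\set{S})$. Then $\tilde\lambda(\set{S})\le(3a-1)/4$. From
\eqref{eq:outer} and the bound
$\gamma_{\set{S}}\le\Gamma(\vect{p})(1+a)/(1+\lambda)$ we get
\[
 \frac{Na}{p_{\set{S}}}\le1-\frac{Qa}{\gamma_{\set{S}}}
 \le1-\frac{ta}{1+a}\le1-t+\frac1{1+a}.
\]
Since $3a-1\le a(1+a)$, it follows that
\[
 \frac{N\tilde\lambda(\set{S})}{p_{\set{S}}}
 \le\frac34(1-t)+\frac{3a-1}{4a(1+a)}\le s .
\]
Thus $p_{\set{S}}\ge N\tilde\lambda(\set{S})/s$ for every $\set{S}$.

Lower $\vect{p}$ to a minimal tuple $\vect{p}'$ that still satisfies all
these constraints. Each user then belongs to a set whose constraint is
tight. The function $\tilde\lambda(\cdot)$ is supermodular, so a union
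of tight sets is tight (cf.~\cite{TH}). Hence
$p'_\Sigma=N\tilde\lambda/s$. Using $\tilde\lambda\le3\lambda/4$ and
$\Gamma(\vect{p}')\ge\Gamma(\vect{p})$,
\[
 N+\frac{Qp'_\Sigma}{\Gamma(\vect{p}')}\le N+\frac Ns\cdot\frac{3t}{4}
 =\frac Ns .
\]
So $\tilde{\vect{R}}$ satisfies \eqref{eq:inner} with $\vect{p}'$.
\end{IEEEproof}

\medskip\noindent
\textbf{Why describing the state falls short:} Under \eqref{eq:LSlaw},
the inputs remain independent of the state given $(U,V)$. By
\eqref{eq:extremal2}, this independence has a positive cost.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:LS}]
Under \eqref{eq:LSlaw},
\[
 I(X_1,X_2;V_1,V_2|U,V,Y)\le I(U,X_1,X_2,W;V_1,V_2|V,Y)
 =I(X_1,X_2,W;V_1,V_2|V,Y).
\]
Let $\tau$ be the time-sharing variable. By this inequality and the
chain rule, \eqref{eq:LS} implies that $R=R_1+R_2$ satisfies
\begin{equation}\label{eq:LS2}
 R\le I(X_1,X_2;Y|U,V,\tau),\qquad
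 R\le I(X_1,X_2;Y|\tau)-I(W;V|X_1,X_2,Y,\tau).
\end{equation}
Let $X=X_1+X_2$, $T=(\tau,U,V)$, and $p_k=\E[\Var(X_k|\tau,U)]$. Given
$T$, the variables $X$ and $W$ are independent, with
$\E[\Var(X|T)]=p_\Sigma$ and $\E[\Var(W|T)]\le Q$. Averaging
\eqref{eq:rhobeta2} over their conditional laws gives
\[
 \bar\rho=I(X_1,X_2;Y|T),\qquad
 \bar\beta=\frac12\log\frac{Q+N}{Q}+I(W;V|X_1,X_2,Y,\tau).
\]
As in \eqref{eq:hY}, $I(X_1,X_2;Y|\tau)\le\Cf(\Gamma(\vect{p})/(Q+N))$.
So \eqref{eq:LS2} yields $R\le\Cf(\Gamma(\vect{p})/(Q+N))$ and
\begin{equation}\label{eq:LS3}
 \bar\rho\ge R,\qquad
 \bar\beta\le\frac12\log\frac{\Gamma(\vect{p})+Q+N}{Q}-R .
\end{equation}
These are the bounds \eqref{eq:twobounds}. Applying \eqref{eq:extremal}
to the centered conditional laws and arguing as in \eqref{eq:final}, we
get $R\le\Cf(\Lambda(p_\Sigma,\Gamma(\vect{p})))$.

Suppose now that $R_{\textnormal{LS}}\ge C_\Sigma$. Then there is a
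sequence of distributions along which $R\to C_\Sigma$ and $\vect{p}$
tends to a maximizer $\vect{p}^*$ of \eqref{eq:sumcap}. Put
$p=p^*_\Sigma$ and $\gamma=\Gamma(\vect{p}^*)$. Since $Q>N$,
Corollary~\ref{cor:threshold} implies that $0<p<\gamma$. Make the choice
\eqref{eq:choice} with $\lambda=\Lambda(p,\gamma)$, and keep it fixed
along the sequence. Averaging \eqref{eq:extremal2} over $T$, using
\eqref{eq:LS3}, and passing to the limit gives
$\Psi_g(\rho_0,\beta_0)+\eta\le p+g^2Q$. This contradicts
\eqref{eq:factor}, whose right-hand side is zero.
\end{IEEEproof}

\section{The Common-Message Scenario}\label{sec:common}

The inner bound of Zaidi and Shamai \cite[Theorem~3]{ZS} has the two
encoders cooperate in sending a Wyner-Ziv description of the past state.
Their outer bound differs from it in letting the description depend on
the input of the encoder that has the private message. The scheme of the
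previous section creates such a dependence: by \eqref{eq:recursion}, the
later outputs describe $X_b-(\gamma/Q)W_b$ rather than $W_b$ alone. On
the Gaussian channel this achieves the entire capacity region.

For $0\le p\le P_1$, let
$\Gamma_1(p)=\Gamma((p,0))=P_1+P_2+2\sqrt{(P_1-p)P_2}$.

\begin{theorem}\label{thm:common}
For all positive $P_1,P_2,Q,N$, the region $\CapC$ comprises the
nonnegative pairs $(R_0,R_1)$ that satisfy
\begin{subequations}\label{eq:common}
\begin{align}
 R_1&\le\Cf\bigl(\Lambda(p,\gamma)\bigr),\label{eq:common1}\\
 R_0&\le\frac12\log\frac{\Gamma_1(p)+Q+N}{\gamma+Q+N}\label{eq:common0}
\end{align}
\end{subequations}
for some $p\in[0,P_1]$ and some $\gamma\in[p,\Gamma_1(p)]$.
\end{theorem}

\begin{IEEEproof}
We begin with achievability. If $p=0$, then $R_1=0$, and it suffices to
beamform the common message. Otherwise, use the scheme of the previous
section with $\vect{p}=(p,0)$ and the given $\gamma$. In each block let
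Transmitter~$k$ add $c_k$ times a codeword for the common message, taken
from an independent Gaussian codebook of power $\Gamma_1(p)-\gamma$. By
\eqref{eq:power}, its power is then at most
$p_k+c_k^2(\Gamma_1(p)-p)=P_k$. Within a block, the rest of the output
is IID Gaussian of variance at most $\gamma+Q+N$ and is independent of
the common message and its codebook. At rates below \eqref{eq:common0}
the receiver can therefore decode the common codewords and subtract
them. It then decodes $M_1$ as before, and \eqref{eq:innergamma} gives
\eqref{eq:common1}.

For the converse, given a code, let
$p'=\frac1n\sum_i\E[\Var(X_{1,i}|M_0,W^{i-1})]$. Since $X_{2,i}$ is a
function of $(M_0,W^{i-1})$, the argument leading to \eqref{eq:hY} shows
that \eqref{eq:hY} holds with $\Gamma_1(p')$ in place of
$\Gamma(\vect{p})$. Apply Fano's inequality and
Lemma~\ref{lem:converse} with $M=M_1$ and $M'=M_0$, and pass to a
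subsequence along which $p'$ converges. In the limit,
\[
 \gamma:=(\Gamma_1(p')+Q+N)e^{-2R_0}-Q-N\ge0,
\]
and \eqref{eq:common1} holds with $p=\min\{p',\gamma\}$. Since
$\Gamma_1(p)\ge\Gamma_1(p')\ge\gamma$, the pair $(p,\gamma)$ is
admissible and \eqref{eq:common0} holds too. The region
\eqref{eq:common} is closed, so it contains $\CapC$.
\end{IEEEproof}

\section{Summary}

For the Gaussian MAC with receiver noise and with a white Gaussian state
that all the encoders learn strictly causally, we found the largest
total rate of every set of users, and in particular the sum capacity.
The SI increases the sum capacity exactly when $(K-1)Q>N$. The optimal
scheme forwards the past states linearly and precodes against the
forwarded signal. For two users and $Q>N$, its sum rate exceeds that of
the inner bound of \cite{LSnote}.

For two encoders with a common message and a single private message, the
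same scheme and converse give the entire capacity region. With two or
more private messages they give the region to within $0.21$ bit per
user, and its exact boundary remains open.

\end{document}
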